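\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\s}{\sigma}
\newcommand{\ep}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\BS}{\texttt{BayesScreen}}
\newcommand{\FS}{\texttt{FreqScreen}}
\newcommand{\SC}{\texttt{Shortcut}}

\title{Bayesian Fixed-Budget Best-Arm Identification to Third Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In fixed-budget best-arm identification, an agent has $n$ observations with which to find the best of $K$ arms. We study the smallest attainable probability of misidentification under Gaussian rewards and priors, which is known to be of order $n^{-1/2}$. For equal reward variances we determine its first three terms. They have orders $n^{-1/2}$, $n^{-1}$ and $n^{-3/2}\log^2 n$, and are proportional to the prior densities of two-, three- and four-way ties for first place. The first and third coefficients are explicit, and the second is given by a universal three-armed variational problem. The upper bound comes from a policy that does not know the prior. For arbitrary reward variances we also prove a finite-budget, prior-dependent bound with the optimal leading constant and an $O(1/n)$ remainder.
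\end{abstract}

\section{Introduction}

In \emph{best-arm identification (BAI)}, an agent samples $K$ arms and then names the one that it believes has the largest mean. In the \emph{fixed-budget} version \citep{audibert,karnin}, the number of samples $n$ is prescribed. Atsidakou, Katariya, Sanghavi and Kveton \citep{source} studied this problem when the means have independent priors $\cN(\nu_i,\s_0^2)$ and the rewards are Gaussian with variances $\s_i^2$. Their main theorem bounds the expected probability of misidentification of an elimination algorithm by
\begin{equation}\label{eq:source}
2\log_2K\sqrt{\frac{R\Sigma}{n\s_0^2+R\Sigma}}\;Q,\qquad
R=\lceil\log_2K\rceil,\quad \Sigma=\sum_k\s_k^2,\quad Q=\sum_{i<j}e^{-(\nu_i-\nu_j)^2/4\s_0^2}.
\end{equation}
They also prove a lower bound for $K=2$ that matches it up to a logarithmic factor.

Later work has concerned the coefficient of $n^{-1/2}$. Nguyen et al.\ \citep{nguyen} remove the logarithms in $K$ by using a static allocation. Zhu and Qiu \citep{zhu} obtain $\tilde O(\sqrt{K/n})$ for identically distributed means. Huang, Hou and Tan \citep{huang} prove an asymptotic lower bound for every $K$ and equal variances, whose value is the first term in \eqref{eq:main} below.

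We determine the optimal error $e_n^*$ two orders further. Let $\rho_j$ be the prior density of a $j$-way tie for first place, defined in \eqref{eq:rho}. Our main result is that, for every $K\ge3$, every such prior and $\s_i\equiv\s$,
\begin{equation}\label{eq:main}
e_n^*=\underbrace{2\sqrt{\frac2\pi}\,\frac{\s\rho_2}{\sqrt n}+\beta\,\frac{\s^2\rho_3}{n}+\sqrt{\frac2\pi}\,\frac{\s^3\rho_4\log^2n}{n^{3/2}}}_{\Psi_n}+\,o\Big(\frac{\log^2n}{n^{3/2}}\Big),
\end{equation}
where $\beta$ is a universal constant.

There are three contributions. The first is a finite-budget replacement for \eqref{eq:source}, valid for all variances, whose leading constant is optimal (Theorem~\ref{thm:finite} and Proposition~\ref{prop:first}). The second is the upper bound in \eqref{eq:main}, obtained without knowledge of the prior (Theorem~\ref{thm:upper}). The third is the matching lower bound for all adaptive policies, including those that know the prior (Theorem~\ref{thm:lower}).

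The third coefficient reflects an effect of the hard budget. Measure gaps in units of $\s/\sqrt n$, and consider an arm at a large distance $D$ below two nearly tied leaders. The tolerable probability of losing such an arm when it is in fact best is about $D^{-2}$. A test at that level uses a fraction $4\log D/D^2$ of the budget. We show that the true price is half of this. It suffices to test at level about $D^{-1}$ and to revisit the arm once further samples can no longer change the comparison of the leaders.

Near-ties of two arms also govern Bayesian simple regret \citep{komiyama} and Bayesian fixed-confidence identification \citep{jang,russo}. Confidence levels that decrease with time, and a $\log^2n$ term produced by integrating over gaps, go back to Lai's work on cumulative regret \citep{lai}; such levels are also used in \citep{russo}. We use the change of measure of Lai and Robbins \citep{lairobbins}, the two-armed allocation in \citep{kaufmann}, and the exchange of the top two arms in \citep{source,jang}. Our reduction to shift-invariant policies is a quantitative form of the Hunt--Stein argument \citep{lehmann}, and our bound on gap densities is in the spirit of \citep{cck,zhu}.

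\section{Problem Setting}

There are $K\ge3$ arms. The means $\mu_i\sim\cN(\nu_i,\s_0^2)$ are independent, with densities $f_i$ and distribution functions $F_i$. A pull of arm $i$ returns a sample from $\cN(\mu_i,\s_i^2)$. After at most $n$ adaptive pulls, a policy recommends an arm $J$. Its risk is $\PP(J\ne i_*)$, where $i_*=\arg\max_i\mu_i$ and the probability includes the prior. The infimum of the risk over policies is $e_n^*$. For $S\subseteq[K]$ define
\begin{equation}\label{eq:rho}
\rho(S)=\int\prod_{i\in S}f_i(a)\prod_{l\notin S}F_l(a)\,da,\qquad \rho_j=\sum_{|S|=j}\rho(S),\qquad A=\sqrt{\frac2\pi}\sum_{i<j}(\s_i+\s_j)\rho(\{i,j\}).
\end{equation}

\paragraph{Fractional pulls.} We regard arm $i$ as a Brownian motion with drift $\mu_i$ and variance $\s_i^2$ per unit time. A policy may request finitely many increments whose total duration is within its budget. Ordinary policies are of this kind. Conversely, a fractional policy with budget $n-K$ can be executed with $n$ ordinary pulls: between integer times the path is a Brownian bridge, which can be simulated without knowing $\mu_i$. Changing $n$ by a constant changes $\Psi_n$ by $O(n^{-3/2})$, so it suffices to prove \eqref{eq:main} for fractional policies.

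\paragraph{Notation.} We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\Lambda_n=n^{-3/2}\log^2n$. When $\s_i\equiv\s$, we normalize $\s=1$ and use the \emph{unit scale}, on which the budget is $1$ and the means are $\theta=\sqrt n\mu$. Order them as $\theta_{(1)}\ge\dots\ge\theta_{(K)}$ and put
\[
D_k=\theta_{(1)}-\theta_{(k)},\qquad t=\frac{D_2}2,\qquad r=D_3,\qquad y_k=t\phi(t)\frac{\max(0,\log D_k)}{D_k^2},\qquad y=\sum_{k\ge3}y_k.
\]
For a triple $S$, let $\bar\theta_S$ and $r_S$ be the average and the range of its means. Let $\zeta_S=\bar\theta_S-\max_{l\notin S}\theta_l$ and $\zeta=\max_S\zeta_S$. The top three arms attain this maximum, and $D_4/3\le\zeta\le D_4$. For $K=3$ we set $\zeta=D_4=\infty$ and $y_4=0$.

A policy is \emph{symmetric} if the law of its history is equivariant under permutations of the arms. For a symmetric policy with budget $1$ and error probability $e(\theta)$, the \emph{excess} is
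\[
x(\theta)=e(\theta)-\Phi(-t).
\]
It is nonnegative (Appendix~\ref{app:aux}). By Brownian scaling, the same policy can be run with budget $\alpha^2$, and its error probability is then $e(\alpha\theta)$.

\paragraph{The constant $\beta$.} Let $\cP$ be the plane of three-armed instances modulo a common shift, with Lebesgue measure in the coordinates $(\theta_1-\theta_3,\theta_2-\theta_3)$. A \emph{planar} policy is a symmetric three-armed policy with budget $1$ whose error probability is a function on $\cP$. Set
\[
\gamma_L=\inf_{\text{planar policies}}\int_{\cP\cap\{r\le L\}}x,\qquad \gamma=\lim_{L\to\infty}\gamma_L,\qquad\beta=\gamma-3.
\]
Lemma~\ref{lem:extend} shows that $0<\gamma<\infty$. We write $\gamma'=\gamma-\int_\cP y$. For each $n$ we fix a planar policy $\pi^*$ whose excess satisfies $\int_{r\le n^2}x^*\le\gamma+n^{-2}$.

\section{Screening Algorithms}

Both of our algorithms sample all arms until only a few contenders remain.

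\paragraph{\BS.} Let $N=n-K$ and $T=N\s_0^2/\Sigma$. If $T<2$, recommend the arm with the largest prior mean. Otherwise, for $m=1,\dots,m_{\max}=\lfloor\log_2T\rfloor$, put $s_m=2^{m-1}/T$ and do the following.
\begin{enumerate}
\item Bring the time spent on each arm $i$ to $s_mN\s_i^2/\Sigma$. Let $\bar\mu_i$ be the posterior means and $v_m^2$ the common posterior variance.
\item Stop if $m=m_{\max}$ or $\bar\mu_{(2)}-\bar\mu_{(3)}\ge z_mv_m$, where $z_m^2=8\log(K/s_m^2)$.
\end{enumerate}
Divide the remaining time $(1-s_m)N$ between the two leaders $I,I'$ in the ratio $\s_I:\s_{I'}$. Recommend the one with the larger final posterior mean.

\medskip
The second algorithm is for equal variances and is described on the unit scale. It relies on a subroutine that discards arms on weak evidence.

\paragraph{\SC$(\hat\theta,L,\eta)$.} The input is an estimate $\hat\theta$ with $r(\hat\theta)\ge L$, and time $s$ has already been used. Let $b=\log L$, let $I,I'$ be the top two arms of $\hat\theta$, and let $\hat g_k=(\hat\theta_I+\hat\theta_{I'})/2-\hat\theta_k\ge L/2$ for the other arms. Earlier samples are not reused. Sampling \emph{the pair} for time $u$ means sampling each of $I,I'$ for time $u/2$. Let $W(u)$ be the difference of their cumulative rewards.
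\begin{enumerate}
\item \emph{Test.} Sample the pair for time $u_0=b^2/L^2$ and each other arm $k$ for time $\tau_k=2(1+5\eta)b/\hat g_k^2$. \emph{Give up} unless, for every $k$, the average empirical mean of the pair exceeds that of $k$ by at least $(1-\eta)\hat g_k$.
\item \emph{Duel.} Continue sampling the pair up to time $u_1=1-s-\sum_k\tau_k$ and follow the sign of $W(u_1)$, unless one of the next two rules interrupts. Each of them uses fresh samples.
\item \emph{Restart}, if $|W(u)|\ge2b^2\sqrt u$ at some $u=2^ju_0\le1/4$, $j\ge0$. Sample all arms equally, and inspect them at total times $u'=2^{j'}u_0\le1/8$, $j'\ge0$. Once the largest empirical mean exceeds the third largest by more than $2b\sqrt{K/u'}$, divide the remaining time equally between the two leaders and recommend the better one on these last samples. If this never happens, guess.
\item \emph{Check}, if $|W(u_1-v)|\ge b\sqrt v$ at some $v=2^{-j}\in[L^{-30},1/2]$. Sample each arm for time $v/K$. If one empirical mean exceeds all others by more than $2b\sqrt{K/v}$, recommend that arm. Otherwise follow the sign of $W(u_1-v)$.
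\end{enumerate}

\paragraph{\FS$(\ep)$.} Let $\eta=\ep^2$, $L_m=2^{-m}\sqrt n$ and $s_m=2000K\log n/L_m^2$. At stage $m=0,1,\dots$, as long as $s_m\le1/4$, bring the screening time of every arm to $s_m/K$. Let $\hat\theta$ be the empirical means of the screening samples.
\begin{enumerate}
\item If $\zeta(\hat\theta)\ge L_m$, \emph{hand over} the top three arms of $\hat\theta$ to $\pi^*$ and return its answer. It receives time $1-s_m$, or $1-s_m^+$ if \SC{} has given up earlier. Here $s_m^+=s_m+\min\{s_m\log^2n,e^{-\sqrt{\log n}}\}$.
\item Otherwise, call \SC$(\hat\theta,\eta L_m,\eta)$ if it has not yet been called, $L_m\ge e^{\sqrt{\log n}}$, and
$r(\hat\theta)\ge\max\{\eta L_m,(1-\eta)\ep\zeta(\hat\theta)\}$. Return its answer unless it gives up.
\end{enumerate}
If the stages run out, guess. A call that gives up uses time at most $2b^2/L^2$, so the budget is respected for large $n$.

\section{Analysis}\label{sec:analysis}

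We begin with the bound that holds at every budget. The proofs for this section are in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:finite}
There is a universal constant $C$ such that, for all prior parameters, all reward variances and all $n>K$, \BS{} uses at most $n$ pulls and satisfies
\[
\PP(J\ne i_*)\le\frac{A}{\sqrt{n-K}}+C\,\frac{\Sigma\sqrt{\log K}}{(n-K)\s_0^2}\,\min\{Q,\log^2K\}.
\]
Moreover, $A\le C(\max_i\s_i/\s_0)\min\{Q,\sqrt{\log K}\}$.
\end{theorem}

\textbf{Dependence on $n$ and $K$.} Suppose that the prior means are equal and all variances are $1$. Then \eqref{eq:source} and the bound of \citep{nguyen} are $\tilde O(K^{5/2}/\sqrt n)$, and that of \citep{zhu} is $\tilde O(\sqrt{K/n})$. For $n\ge2K$, ours is $O(\sqrt{\log K/n})+\tilde O(K/n)$.

\textbf{Dependence on the prior.} The factor $Q$ is retained, so the bound vanishes as $\s_0\to0$ when the prior means are distinct. Let $n\ge2K$. If $T\ge2$, the bound is $O(1/\sqrt{\log K})$ times \eqref{eq:source}, uniformly in all parameters. If $T<2$, the risk of \BS{} is at most $Q/2$, which is below \eqref{eq:source}.

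\subsection{A Frequentist Algorithm That Is Optimal to Third Order}

From here on $\s_i\equiv\s$, unless stated otherwise. Constants $C$ may depend on $K$, $\s$ and the prior, but not on $\ep$ or $\eta$. Exponents $c>0$, the symbols $O(\cdot)$ and $o(\cdot)$, and the meaning of ``large'' may also depend on $\ep$ and $\eta$.

\begin{theorem}\label{thm:upper}
For every $\ep\in(0,1/10)$ and all large $n$, the risk of \FS$(\ep)$ is at most $\Psi_n+C\ep\Lambda_n$.
\end{theorem}

Together with Theorem~\ref{thm:lower}, this shows that knowing a fixed prior improves none of the three terms. The advantage of Bayesian policies found in \citep{source} concerns a different limit, namely $\s_0\to0$ at fixed $n$.

\subsection{Proof Outline of Theorem~\ref{thm:upper}}

Near a three-way tie the excess is governed by $\gamma$. Away from such ties it is governed by $y$. The first lemma shows that a planar policy can be made reliable at large distances.

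\begin{lemma}\label{lem:extend}
For every planar policy with excess $x$ and every large $L$, there is a planar policy with excess
\[
x'(\theta)\le x(\alpha\theta)\1\{r\le L\}+C\frac{\log L}{L^2}e^{-t^2/8}+L^{-9},\qquad\text{where }\alpha^2=1-C\frac{\log L}{L^2}.
\]
Furthermore, $0<\gamma<\infty$, and $\gamma-\gamma_L\le C\log(2+L)/L$ for all $L>0$.
\end{lemma}

The next two lemmas show that an excess of $y$ is sufficient and necessary for dealing with distant arms. Let $\Delta=\min_{k\ge2}(\theta_{(k)}-\theta_{(k+1)})$.

\begin{lemma}\label{lem:shortcut}
Let $\eta\le1/100$, let $L$ be large and let $s\le b^3/L^2$. Call $\hat\theta$ \emph{accurate} if $\|\hat\theta-\theta\|_\infty\le\eta L/10$. If $\hat\theta$ is accurate, \SC{} gives up with probability at most $L^{-c}$. Moreover,
\[
\PP_\theta(\text{it answers wrongly})-\PP_\theta(\text{it answers})\Phi(-t)\le R_L+
\begin{cases}(1+10\eta)y+Cse^{-t^2/8}&\text{if $\hat\theta$ is accurate},\\ Cb^3L^{-2}e^{-t^2/8}&\text{always},\end{cases}
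\]
where $R_L=L^{-1-c}(1+t)^{-1}\big((1+\Delta)^{-1}+L^{-2}\big)+L^{-9}$.
\end{lemma}

\begin{lemma}\label{lem:price}
Let $j=\min(K,4)$ and $\eta\le1/10$. Obtain $\theta^k$ from $\theta$ by raising its $k$th largest coordinate to $\theta_{(1)}+\eta D_k$. If $t\le1/\eta$, $r\ge\eta D_j$ and $r$ is large, then every symmetric policy with budget $1$ satisfies
\[
x(\theta)+r^{-\eta/2}\sum_{k=3}^jx(\theta^k)\ge(1-6\eta)\sum_{k=3}^jy_k(\theta).
\]
\end{lemma}

The coefficients in \eqref{eq:main} come from integrating over the prior.

\begin{lemma}\label{lem:integrals}
$\E\Phi(-t)+\gamma'\rho_3/n+\E y=\Psi_n+o(\Lambda_n)$.
\end{lemma}

It therefore remains to show that the smallest possible value of $\E x$ is $\gamma'\rho_3/n+\E y+o(\Lambda_n)$. We do so by treating the regions $r\le\ep\zeta$ and $r>\ep\zeta$ separately.

\section{Lower Bounds}\label{sec:lower}

The proofs for this section are in Appendix~\ref{app:lower}. The first bound extends that of \citep{huang} to finite budgets and unequal variances. With Theorem~\ref{thm:finite} it gives $e_n^*=A/\sqrt n+O(1/n)$ in the full model of \citep{source}.

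\begin{proposition}\label{prop:first}
For all reward variances and all $n$,
\[
e_n^*\ge2\sum_{i<j}(\s_i+\s_j)\int_0^\infty\!\Phi(-u\sqrt n)\int\min_\pm\big\{f_i(a\pm\s_iu)f_j(a\mp\s_ju)\big\}\prod_{k\ne i,j}F_k(a-\s_ku)\,da\,du.
\]
The right side equals $A/\sqrt n+O(1/n)$.
\end{proposition}

\begin{theorem}\label{thm:lower}
If $\s_i\equiv\s$, then $e_n^*\ge\Psi_n-o(\Lambda_n)$. Hence \eqref{eq:main} holds.
\end{theorem}

The main tool is a sharp form of Lemma~\ref{lem:extend}. It says that a planar policy gains almost nothing near the origin by neglecting distant instances.

\begin{lemma}\label{lem:inner}
Let $\ep\in(0,1/10)$. There is $c>0$ such that, for large $L$ and $\omega(r)=\1\{r\le\ep L\}+L^{-c}\1\{r>\ep L\}$, every planar policy satisfies
\[
\int_{r\le L}\omega x\ge\gamma'+\int_{r\le\ep L}y-C\ep\frac{\log L}L.
\]
\end{lemma}

\section{Conclusion}

We have determined the optimal Bayesian error up to $o(n^{-3/2}\log^2n)$ for equal reward variances, and given a finite-budget bound with the optimal leading term for all variances. Two questions remain open. We have no closed form for $\beta$ and prove only $-3<\beta<\infty$; correspondingly, the subroutine $\pi^*$ is specified by an optimality property and not explicitly. Also, the expansion is for fixed $K$ and equal variances, and we have not identified the higher-order terms for unequal variances.

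\appendix

\section{Auxiliary Facts}\label{app:aux}

\paragraph{Two instances.} Consider two equally likely instances with $(\mu_i,\mu_j)=(a\pm\s_it,a\mp\s_jt)$ that agree elsewhere. Arms $i$ and $j$ can be generated from one Brownian motion $W$ with drift $\pm t$. A request of duration $\delta$ consumes the next increment $w$ of that duration. It returns $a\delta+\s_iw$ for arm $i$ and $a\delta-\s_jw$ for arm $j$.

Let $\mathcal F_u$ be generated by $W$ up to time $u$, the entire paths of the other arms, and the policy's randomization. The posterior probability $M_u$ of the less likely instance is a function of $W(u)$. It is a supermartingale with mean $\Phi(-t\sqrt u)$. The time $U\le n$ spent on the two arms is a stopping time, and $J$ is $\mathcal F_U$-measurable. If the instances have different best arms, then
\begin{equation}\label{eq:two}
\text{average error}\ \ge\ \E M_U\ \ge\ \Phi(-t\sqrt n).
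\end{equation}
On the unit scale, apply this to $\theta$ and the instance with its top two arms exchanged. For a symmetric policy it gives $x\ge0$. Apply it again after replacing every answer outside the top two by a fair coin between them. This gives
\begin{equation}\label{eq:outside}
\PP_\theta(J\text{ is not one of the top two arms})\le2x(\theta).
\end{equation}

\paragraph{Lost time.} For $s\le1/2$,
\begin{equation}\label{eq:lost}
\Phi(-t\sqrt{1-s})\le\Phi(-t)+Cse^{-t^2/8}.
\end{equation}
By Pinsker's inequality, the probability of an event determined within sampling time $s$ is $C\sqrt s$-Lipschitz in $\theta$. If $0\le\psi\le C$ is $C\sqrt s$-Lipschitz on $\cP$ and $x\ge0$, a change of variables gives
\begin{equation}\label{eq:rescale}
\int_{r\le L}\psi(\vt)\,x(\sqrt{1-s}\,\vt)\,d\vt\le\int_{r\le L}\big[\psi+Cs(1+L\sqrt s)\big]x.
\end{equation}

\paragraph{Prior estimates.} Any $j$ of the gaps $\theta_{(k)}-\theta_{(k+1)}$ have joint density at most $Cn^{-j/2}$. Indeed, for each ordering of the arms they are linearly independent functionals of a Gaussian vector of scale $\sqrt n$. Put
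\[
\bar D=\min(D_4,\sqrt n),\qquad\Xi=e^{-t^2/8}\min(1,\log n/\bar D^2),
\]
so that $y-y_3\le C\Xi$. For fixed $\ep\le1$ and $0\le a<a'$, and for large $n$,
\begin{equation}\label{eq:prior}
\E[\Xi\1\{r\le\ep D_4\}]\le C\ep\Lambda_n,\qquad
\E[y_3\1\{ar\le\zeta\le a'r\}]\le C(a'-a)\Lambda_n,\qquad
\sum_{k\ge5}\E y_k=o(\Lambda_n).
\end{equation}
To see this, let $D$ denote $D_4$, $r$ and $D_5$ respectively. The part with $D>\sqrt n$ is $O(n^{-1}\log n\cdot\E e^{-t^2/8})=O(n^{-3/2}\log n)$. The other part is at most a constant times the integral over $D\le\sqrt n$ of, respectively,
\[
\ep n^{-3/2}\min(D,\log n/D),\qquad(a'-a)n^{-3/2}\min(D,\log n/D),\qquad n^{-2}\log n.
\]

For a triple $S$, the class $\vt\in\cP$ of $\theta_S$ is independent of $(\bar\theta_S,\theta_{-S})$, and hence of $\zeta_S$. Its density $p_S$ has $j$th derivatives bounded by $Cn^{-1-j/2}$ for $j=0,1,2$, and
\begin{equation}\label{eq:triple}
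\sum_Sp_S(0)\,\PP(\zeta_S>0)=\rho_3/n.
\end{equation}

\section{Proofs of Section~\ref{sec:analysis}}\label{app:upper}

\subsection{Proof of Theorem~\ref{thm:finite}}

In this proof $C$ is universal. Rescale so that $\s_0=1$, and put $Q'=\min\{Q,\log^2K\}$. If $T<2$, a union bound shows that the risk is at most $\min(1,Q/2)$, which suffices. Let $T\ge2$, and generate the screening data for all stages, whether or not they are used.

Fix a stage $m$ and write $v=v_m$. Then $s_mT\le v^{-2}\le2s_mT$, and the $\bar\mu_k\sim\cN(\nu_k,w^2)$ are independent with $w^2=1-v^2\ge1/2$. Let $I,I'$ be the first and second arm by posterior mean. Define
\[
d=\frac{\bar\mu_{(1)}-\bar\mu_{(2)}}v,\quad u=\frac{\bar\mu_{(2)}-\bar\mu_{(3)}}v,\quad g_{ij}=e^{-(\bar\mu_i-\bar\mu_j)^2/4v^2},\quad g=g_{II'},\quad G=\sum_{k\ne I,I'}g_{Ik}\le Kge^{-u^2/4}.
\]

\emph{Step 1: three arms are rarely close.} We claim that for integrable $\psi\ge0$,
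\begin{equation}\label{eq:anti}
\E[g\psi(u)]\le Cv^2Q'\|\psi\|_1,\qquad\E\min\{\sqrt{\log K},G\}\le Cv^2Q'\sqrt{\log K}.
\end{equation}
Let $u_{ij}=(\min(\bar\mu_i,\bar\mu_j)-\max_{k\ne i,j}\bar\mu_k)/v$. Given $\bar\mu_i-\bar\mu_j$ and the other arms, it has density at most $v$. Also $\E g_{ij}=ve^{-(\nu_i-\nu_j)^2/4}$. Therefore
\[
\sum_{i<j}\E[g_{ij}\psi(u_{ij})]\le v^2Q\|\psi\|_1.
\]
Put $z=\sqrt{8\log K}$. A term of $G$ either has $u_{Ik}\in[-z,0]$ or is at most $K^{-1}ge^{-u^2/8}$. This proves both claims with $Q$ in place of $Q'$.

Next let $\xi_k=(\bar\mu_k-\nu_k)/w$, and let $p_k,P_k$ be the density and distribution function of $\bar\mu_k$. The top two gaps have joint density
\[
(a_1,a_2)\mapsto\sum_{i,j,k\text{ distinct}}\int p_i(a+a_1+a_2)p_j(a+a_2)p_k(a)\prod_{l\ne i,j,k}P_l(a)\,da.
\]
For $a'\ge a$ we have $p_i(a')\le\int_a^\infty|p_i'|=\E[|\xi_i|\1\{\bar\mu_i>a\}]/w$. The density is thus at most $2w^{-2}\E\max_k\xi_k^2\le C\log K$. Hence $(d,u)$ has density at most $Cv^2\log K$. Integrating $e^{-d^2/4}\psi(u)$ and $\min\{\sqrt{\log K},Ke^{-(d^2+u^2)/4}\}$ proves both claims with $\log^2K$ in place of $Q'$.

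\emph{Step 2: a martingale.} Let $\rho^m$ and $A_m$ be the quantities in \eqref{eq:rho} computed from the posterior at stage $m$. The posterior density at each point is a martingale, so $A_m$ is a martingale with mean $A$. With $Z_k=(\mu_k-\bar\mu_k)/v$, integration by parts gives
\[
\sum_{j\ne k}\rho^m(\{k,j\})=v^{-1}\E[Z_k\1\{i_*=k\}\mid\text{data}].
\]
The sum of these over $k$ is at most $\sqrt{2\log K}/v$. For $k\ne I$, the right side is at most $v^{-1}\E[|Z_k|\1\{\mu_k>\mu_I\}\mid\text{data}]\le g_{Ik}/v$. Every pair contains an arm other than $I$, so
\begin{equation}\label{eq:Am}
A_m\le\frac{C\max_i\s_i}v\min\{\sqrt{\log K},g+G\}\le C\sqrt{Ns_m}\,\min\{\sqrt{\log K},g+G\}.
\end{equation}
The first inequality, applied to the prior, gives the stated bound on $A$.

\emph{Step 3: the final comparison.} Suppose $X$ has a Gaussian density $p$ and is observed with $\cN(0,1)$ noise. Let $\lambda=(\log p)'(0)$, so that $p(a)\le p(0)e^{\lambda a}$. Declare $X>0$ when the observation exceeds $-\lambda$. The error is at most
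\[
p(0)\Big[\int_{-\infty}^0e^{\lambda a}\Phi(a+\lambda)\,da+\int_0^\infty e^{\lambda a}\Phi(-a-\lambda)\,da\Big]=p(0)\frac{\Phi(\lambda)-\Phi(-\lambda)}\lambda\le\sqrt{2/\pi}\,p(0).
\]
The Bayes test does at least as well. After rescaling, apply this to $X=\mu_I-\mu_{I'}$. The noise has standard deviation $(\s_I+\s_{I'})/\sqrt{N(1-s_m)}$, and $p(0)=g/(2\sqrt\pi v)$. Given $X=0$, another arm is higher with probability at most $Ke^{-u^2/4}$. So $p(0)\le\rho^m(\{I,I'\})+p(0)\min(1,Ke^{-u^2/4})$. The posterior probability that $i_*\notin\{I,I'\}$ is at most $G$. Stopping at stage $m$ therefore has conditional risk at most
\[
(1+s_m)A_m/\sqrt N+Y_m,\qquad Y_m=\min(1,G)+Cg\min(1,Ke^{-u^2/4}).
\]

\emph{Step 4: summation.} Let $\hat m$ be the stopping stage. Optional stopping gives $\E A_{\hat m}=A$. By \eqref{eq:anti} and \eqref{eq:Am},
\[
\frac{\E[s_{\hat m}A_{\hat m}]}{\sqrt N}\le\frac{s_1A}{\sqrt N}+\sum_{m<m_{\max}}\frac{2s_m\E[A_m\1\{u<z_m\}]}{\sqrt N}\le\frac{CQ'}T\Big(1+\sum_m\sqrt{s_m}\,z_m\Big)\le\frac{CQ'\sqrt{\log K}}T.
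\]
If $\hat m=m<m_{\max}$, then $Y_m\le Cs_m^2ge^{-u^2/8}$. This has expectation at most $Cs_mQ'/T$, and $\sum_m s_m\le1$. Finally, $\E Y_{m_{\max}}\le CQ'\sqrt{\log K}/T$ by \eqref{eq:anti}, since $s_{m_{\max}}>1/4$. \qed

\subsection{Proof of Lemma~\ref{lem:extend}}

Spend time $C\log L/L^2$ equally on the three arms, with $C$ so large that $\|\hat\theta-\theta\|_\infty\le L/8$ with probability at least $1-L^{-9}$. If $r(\hat\theta)\le L/2$, run the given policy in the remaining time $\alpha^2$. Otherwise drop the empirically worst arm and compare the other two on equal amounts of fresh data.

When the estimate is this close, the first branch requires $r\le L$. The second branch keeps the best arm and errs with probability at most $\Phi(-\alpha t)$. Now \eqref{eq:lost} gives the bound on $x'$. Since $\int_{r\le2L}e^{-t^2/8}\le CL$, we obtain
\[
\gamma_{2L}\le(1+C\log L/L^2)\gamma_L+C\log L/L.
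\]
Iteration shows first that $\gamma<\infty$ and then the stated rate. At $\theta=0$, a symmetric policy recommends each arm with probability $1/3$. Pinsker's inequality then gives $x\ge1/6-Cr$, so $\gamma>0$. \qed

\subsection{Proof of Lemma~\ref{lem:shortcut}}

Call a probability \emph{negligible} if it is $O(L^{-10})$. The subroutine inspects $O(b)$ Gaussian statistics. Outside a negligible event, each lies within $b$ standard deviations of its mean.

\emph{The test.} It uses the pair only through the sum of its rewards. It is therefore independent of $W$, which is a Brownian motion with drift $d=(\theta_I-\theta_{I'})/2$. The statistic for arm $k$ has mean $g_k=(\theta_I+\theta_{I'})/2-\theta_k$ and variance $(1+o(1))/\tau_k$. If $\hat\theta$ is accurate, then $g_k\ge(1-\eta/2)\hat g_k$, so the probability of giving up is at most $L^{-c}$.

Call the pair \emph{unsafe} if some other arm has mean at least $\theta_{(1)}-b^3$. That arm has $g_k\le b^3$, so the test is passed with probability at most
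\begin{equation}\label{eq:pass}
L^{-(1+5\eta)(1-\eta)^2+o(1)}\le L^{-1-\eta}.
\end{equation}
From now on we condition on passing.

\emph{The interruptions.} The following statements hold outside a negligible event. A check overrides the duel only in favour of the best arm, and it selects that arm if $v>4Kb^2/t^2$. If $r\ge Cb$, a restart finds two leaders by time $u'\le u_0+Cb^2/r^2$, and the best arm is one of them. By \eqref{eq:lost}, a restart at time $u$ then errs with probability at most
\begin{equation}\label{eq:restart}
\Phi(-t)+C(b^3L^{-2}+u+b^2r^{-2})e^{-t^2/8}+O(L^{-10}).
\end{equation}
This is negligible when $t>b^2$.

\emph{Safe pair.} The pair contains the best arm, and $|d|\ge t$. If $t\le b^2$, then $|d|=t$ and a restart has negligible probability. So errors after a restart are negligible for every $t$. It is also negligibly likely that a check starts with the wrong sign while $W(u_1)$ would have had the right sign. For $|d|\ge b/2$, the wrong sign is itself negligibly likely. For $|d|<b/2$, the remaining increment would have to exceed its mean by $b\sqrt v/2$. The error is thus at most $\Phi(-t\sqrt{u_1})+O(L^{-10})$, and \eqref{eq:lost} gives the second case of the lemma.

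Now let $\hat\theta$ be accurate. If $t>b$, the error is negligible. If $t\le b$, then
\[
\Phi(-t\sqrt{u_1})-\Phi(-t)\le(1+o(1))\,t\phi(t)\Big(s+\sum_k\tau_k\Big)\Big/2.
\]
An arm $k$ outside the pair, at distance $D$ from the best arm, has $D\ge L/2$ and $\hat g_k\ge(1-\eta)D$. Hence $\tau_k/2\le(1+9\eta)\log D/D^2$. This gives the first case.

\emph{Unsafe pair.} By \eqref{eq:pass}, it suffices to bound the conditional error by
\[
\Phi(-t)+b^C(1+t)^{-1}\big((1+\Delta)^{-1}+L^{-2}\big)+O(L^{-10}).
\]
This is trivial if $r<Cb$, so assume otherwise. If the pair consists of the top two arms, then $\Delta\le b^3$. If not, then $\Delta\le2|d|$.

When $|d|\ge10b^2$, a restart occurs by time $u_0+18b^4/d^2$, and \eqref{eq:restart} gives the bound. When $|d|<10b^2$, we have $\Delta\le b^3$ and may assume $t>b^3$. Let $v$ be the smallest value on the grid of checks that exceeds $4Kb^2/t^2$. Apart from negligible events, an error requires $|W(u_1-v)|<b\sqrt v$. This has probability at most $Cb\sqrt v\le Cb^2/t+O(L^{-10})$. \qed

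\subsection{Proof of Lemma~\ref{lem:price}}

Label the arms in decreasing order of their means. For $3\le k\le j$, let $N_k$ be the time spent on arm $k$, and put
\[
d_k=(1+\eta)D_k,\qquad\tau_k=2(1-5\eta)\log D_k/D_k^2,\qquad\tau=\sum_k\tau_k.
\]
Use the construction behind \eqref{eq:two} for arms $1$ and $2$. Let $G=M_{1-\tau}-\E[M_1\mid\mathcal F_{1-\tau}]$. This is a nonnegative function of $W(1-\tau)$. It is at most the total variation distance between the two laws of the remaining increment, so $G\le t\sqrt\tau$. Also
\[
\E G=\Phi(-t\sqrt{1-\tau})-\Phi(-t)\ge\tau t\phi(t)/2=(1-5\eta)\sum_ky_k.
\]
Optional stopping gives
\[
x\ge\E[M_U-M_1]\ge\E[G\1\{U\le1-\tau\}]\ge\E G-\sum_k\E[G\1\{N_k<\tau_k\}].
\]

Let $B_k$ be the centred path of arm $k$. The event $\sup_{u\le\tau_k}|B_k(u)|>\eta d_k\tau_k$ is independent of $G$, and its probability is $o(1)$ as $r\to\infty$. Therefore
\[
\E[G\1\{N_k<\tau_k\}]\le o(1)\E G+t\sqrt\tau\,\PP_\theta(E_k),\qquad E_k=\{N_k<\tau_k,\ |B_k(N_k)|\le\eta d_k\tau_k\}.
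\]
Here we used symmetry, by which $E_k$ has the same probability under both instances. On $E_k$, the likelihood ratio of $\theta^k$ to $\theta$ is at least $\exp(-(\frac12+\eta)d_k^2\tau_k)\ge D_k^{\eta-1}$. Split $E_k$ according to whether $J=k$ and use \eqref{eq:outside}. This gives
\[
\PP_\theta(E_k)\le2x(\theta)+D_k^{1-\eta}\big[x(\theta^k)+\Phi(-\eta D_k/2)\big].
\]
Finally, $t\sqrt\tau=o(1)$, $\sqrt\tau D_k^{1-\eta}=o(r^{-\eta/2})$ and $t\Phi(-\eta D_k/2)=o(y_k)$. Combining these estimates proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:integrals}}

Integration by parts gives
\[
\sum_{|S|=j}\int\Big(\prod_{i\in S}f_i\Big)'\prod_{l\notin S}F_l=-(j+1)\rho_{j+1}.
\]
The density of $\mu_{(1)}-\mu_{(2)}$ at $u$ is $\sum_{i\ne j}\int f_i(a+u)f_j(a)\prod_{l\ne i,j}F_l(a)\,da=2\rho_2-3\rho_3u+O(u^2)$. Integrating against $\Phi(-u\sqrt n/2)$ yields
\[
\E\Phi(-t)=2\sqrt{2/\pi}\,\rho_2/\sqrt n-3\rho_3/n+O(n^{-3/2}).
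\]
Similarly, for $u,w\ge0$,
\begin{align*}
q(u,w)&:=\sum_{i,j,k\text{ distinct}}\int f_i(a)f_j(a-u)f_k(a-w)\prod_{l\ne i,j,k}F_l(a-u)\,da\\
&=6\rho_3+8\rho_4\min(w,1)+O(u+\min(w^2,1)).
\end{align*}
Summing over the best arm, the second arm and one other arm gives
\[
\E y=\frac2n\int_1^\infty\!\!\int_0^{D/2}t\phi(t)\frac{\log D}{D^2}\,q\Big(\frac{2t}{\sqrt n},\frac D{\sqrt n}\Big)\,dt\,dD.
\]
The term $6\rho_3$ contributes $(\rho_3/n)\int_\cP y$. Up to $O(n^{-3/2}\log n)$, the rest is
\[
\frac{16\rho_4}{\sqrt{2\pi}\,n^{3/2}}\int_1^{\sqrt n}\frac{\log D}D\,dD=\sqrt{2/\pi}\,\rho_4\Lambda_n.
\]
Adding the terms proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

\emph{Step 1: the policy $\pi^*$.} Lemma~\ref{lem:extend} and the choice of $\pi^*$ give
\begin{equation}\label{eq:tail}
\int_{L<r\le n^2}x^*\le C\log L/L\qquad(2\le L\le n^2).
\end{equation}
Apply Lemma~\ref{lem:price} with a parameter $\eta'$, and integrate over $L<r\le L/\eta'$, $t\le1/\eta'$. For each ordering of the arms, $\theta\mapsto\theta^3$ is linear with Jacobian $\eta'$. Its image lies in $\eta'L\le r\le2L$. By \eqref{eq:tail}, the term with $x^*(\theta^3)$ is $o(\log L/L)$. Since $\eta'$ is arbitrary, $\int_{L<r\le n^2}x^*\ge(1-o(1))\int_{r>L}y$. Hence, as $L\to\infty$ and uniformly in $n\ge L$,
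\begin{equation}\label{eq:star}
\int_{r\le L}(x^*-y)\le\gamma'+o(\log L/L).
\end{equation}

\emph{Step 2: screening.} Generate the screening data for all stages. Let $\cG$ be the event that $\|\hat\theta-\theta\|_\infty\le L_m/10$ at every stage $m$. Let $\cA$ be the same event with $\eta^2L_m/10$. For every $\theta$, we have $\PP_\theta(\cG^c)=O(n^{-9})$ and $\PP_\theta(\cA^c)\le n^{-c}$. On $\cG$ the following hold.
\begin{itemize}
\item Reaching a stage $m\ge1$ implies $\zeta\le2.4L_m$. So reaching any stage $m$ implies $\bar D\le8L_m$.
\item A hand-over of $S$ at stage $m$ implies $\zeta_S\ge0.8L_m$. In particular, $S$ contains the best arm and $r\le r_S$. Also $r_S\le r+0.4L_m\le4\zeta$, and $r_S\le8L_m$ if $m\ge1$. If $r\le\ep\zeta$, then $S$ is the true top triple.
\item Running out of stages implies $D_4\le C\sqrt{\log n}$, which has prior probability $o(\Lambda_n)$.
\end{itemize}
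On $\cA$, any call to \SC{} is accurate and requires $r\ge(1-2\eta)\ep\zeta$. Conversely, let
\[
\cO=\{r>\ep\zeta,\ e^{\sqrt{\log n}}\le r\le\eta\sqrt n\}.
\]
For $\theta\in\cO$, the first stage with $r\ge2\eta L_m$ has $r<4\eta L_m$ and $\zeta<4\ep L_m$. On $\cA$, no hand-over occurs up to this stage, and \SC{} is called no later than it. At the call, $s_me^{-t^2/8}\le C\ep^2\Xi$.

A hand-over of $S$ with time $1-s$ errs, on $\cG$, with probability at most
\[
\Phi(-t)+Cse^{-t^2/8}+x^*(\sqrt{1-s}\,\theta_S).
\]
Calls to \SC{} are covered by Lemma~\ref{lem:shortcut}. Thus, up to $o(\Lambda_n)$, $\E x$ is at most the sum of four kinds of terms: those with $e^{-t^2/8}$, with $y$, with $R_L$ and with $x^*$.

\emph{Step 3: the first three kinds.} The terms with $e^{-t^2/8}$ are always $O(\Xi\log^2n)$ on $\cG$. Given $\theta$, the probability that $\cA$ fails or \SC{} gives up is at most $e^{-c\sqrt{\log n}}$. These cases therefore contribute $o(\Lambda_n)$. In the remaining cases the terms are at most $C\Xi$, and at most $C\ep^2\Xi$ on $\cO$. By the calculation behind \eqref{eq:prior}, the set $\{r>\ep\zeta\}\setminus\cO$ contributes $o(\Lambda_n)$ to $\E\Xi$. So \eqref{eq:prior} bounds the total by $C\ep\Lambda_n$.

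The terms with $y$ contribute, by \eqref{eq:prior} and $\eta=\ep^2$, at most
\begin{equation}\label{eq:outerub}
(1+10\eta)\E[y\1\{r\ge(1-2\eta)\ep\zeta\}]\le\E y-\E[y_3\1\{r\le\ep\zeta\}]+C\ep\Lambda_n.
\end{equation}

For $L=\eta L_m$, bound $(1+\Delta)^{-1}$ by the sum of the same expression over the individual gaps. The density bounds then give $\E[R_L\1\{\bar D\le8L_m\}]=O(L^{-c}\Lambda_n)$. The sum over $L_m\ge e^{\sqrt{\log n}}$ is $o(\Lambda_n)$.

\emph{Step 4: the terms with $x^*$.} Fix $S$, $m$ and $s\in\{s_m,s_m^+\}$, and condition on $(\bar\theta_S,\theta_{-S})$. Apply \eqref{eq:rescale}, with $\psi$ equal to $np_S$ times the probability of this hand-over.

For $m\ge1$ we may restrict to $r_S\le8L_m$ and $0<\zeta_S\le3L_m$. Removing the factor $\sqrt{1-s}$ then costs at most $Cn^{-3/2}L_ms(1+L_m\sqrt s)$. These costs sum to $O(n^{-3/2}\log n)$, because $L_m\ge\sqrt{\log n}$, $s\le2s_m$ for $L_m\le\log^{10}n$, and $s\le2s_m\log^2n$ always. For $m=0$ we may restrict to $r_S\le n$ and $s=s_0$, and the cost is $O(n^{-3/2}\log^{3/2}n)$. It remains to bound
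\[
\sum_S\E\big[\PP_\theta(S\text{ is handed over})\,x^*(\theta_S)\1\{\zeta_S>0,\ r_S\le n\}\big].
\]

First consider $r_S>\ep\zeta_S$. By \eqref{eq:tail}, a shell $L<r_S\le2L$ contributes $O(n^{-3/2}\log L\cdot\min(1,\sqrt n/L))$. These bounds sum to $O(\Lambda_n)$, and the ranges $r_S<e^{2\sqrt{\log n}}$ and $r_S>\eta\sqrt n$ contribute $o(\Lambda_n)$. In between, Step 2 shows that a hand-over on $\cG$ is possible only if $\theta\in\cO$, where it has probability $o(1)$. This part is therefore $o(\Lambda_n)$.

For $r_S\le\ep\zeta_S$, bound the probability by $1$. Condition on $\zeta_S$, put $L=\ep\zeta_S$, and expand $p_S$ at $0$. The linear term integrates to zero against the permutation-invariant function $x^*-y$. By \eqref{eq:tail}, the quadratic remainder contributes $O(n^{-2}L\log(2+L))$. Now use \eqref{eq:star} and \eqref{eq:triple}, together with the facts that $\zeta_S$ has density at most $C/\sqrt n$ and Gaussian tails of scale $\sqrt n$. We obtain the bound
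\[
\gamma'\rho_3/n+\E[y_3\1\{r\le\ep\zeta\}]+o(\Lambda_n).
\]
For $K=3$, take $L=\sqrt n$ instead; by \eqref{eq:tail}, larger $r$ contribute $O(n^{-3/2}\log n)$.

Adding \eqref{eq:outerub} gives $\E x\le\gamma'\rho_3/n+\E y+C\ep\Lambda_n$. Lemma~\ref{lem:integrals} completes the proof. \qed

\section{Proofs of Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Proposition~\ref{prop:first}}

For an instance with best arm $i$, let $j$ minimize $(\mu_i-\mu_j)/(\s_i+\s_j)$ over $j\ne i$. Let $u$ be the minimum and let $a=\mu_i-\s_iu$. Up to null sets, the instances with a given $(i,j)$ are
\[
\mu_i=a+\s_iu,\qquad\mu_j=a-\s_ju,\qquad u>0,\qquad\mu_k<a-\s_ku\quad(k\ne i,j).
\]
The Jacobian is $\s_i+\s_j$. Pair each such instance with the one for $(j,i)$ that has the same $a$, $u$ and $\mu_k$. Bound both prior densities below by their minimum, apply \eqref{eq:two}, and integrate. The integral over $a$ is $\rho(\{i,j\})+O(u)$, which gives the last claim. \qed

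\subsection{Proof of Lemma~\ref{lem:inner}}

Let $\pi'$, with excess $x'$, be the policy obtained from the given one by Lemma~\ref{lem:extend} at scale $L$. Put $\eta=\ep^2$ and $\ell=(1-\eta)\ep L$. Define a new planar policy as follows. It spends time $s=\ep^2\log L/L^2$ equally on the arms to obtain $\hat\theta$. It calls \SC$(\hat\theta,\ell,\eta)$ if $r(\hat\theta)\ge\ell$. If there is no call, it runs $\pi'$ with time $1-s$. If the call gives up, it runs $\pi'$ with time $1-s-2\log^2\ell/\ell^2$.

By Lemma~\ref{lem:extend}, its excess integrates over $r\le L/\ep$ to at least $\gamma-C\ep\log L/L$. We bound the same integral from above.

The estimate is accurate with probability at least $1-L^{-c}$. When it is accurate, a call is made if $r>\ep L$, and only if $r\ge(1-2\eta)\ep L$. Apply Lemma~\ref{lem:shortcut} and \eqref{eq:lost}.
\begin{itemize}
\item The terms $Cse^{-t^2/8}$ integrate to at most $C\ep\log L/L$.
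\item The term $R_\ell$, the inaccurate calls, and the time lost by giving up contribute $O(L^{-1-c}\log^3L)$.
\item The terms with $y$ contribute at most
\[
(1+10\eta)\int_{r\ge(1-2\eta)\ep L}y\le\int_{r>\ep L}y+C\ep\log L/L.
\]
\item The total probability of running $\pi'$ is at most $\omega(r)$, after decreasing $c$. By \eqref{eq:rescale}, the terms with $x'$ contribute at most $\int_{r\le L/\ep}(\omega+L^{-3/2})x'$. Insert the bound of Lemma~\ref{lem:extend}, use that $\omega$ is nonincreasing, and decrease $c$ again. The result is at most $(1+2L^{-3/2})\int_{r\le L}\omega x+C\ep\log L/L$.
\end{itemize}
Comparing the upper and lower bounds proves the lemma, since $\gamma-\int_{r>\ep L}y=\gamma'+\int_{r\le\ep L}y$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

In Steps 1 and 2 we assume $\nu=0$. Randomly relabelling the arms does not change the risk, so we may take the policy $\pi$ to be symmetric. By Lemma~\ref{lem:integrals}, we must prove
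\begin{equation}\label{eq:goal}
\E x\ge\gamma'\rho_3/n+\E y-o(\Lambda_n).
\end{equation}
We may assume $\E x\le\gamma'\rho_3/n+\E y$.

\emph{Step 1: near three-way ties.} Fix $\ep<1/10$. Generate the screening data of \FS{} on the side, independently of $\pi$ given $\theta$, and define $\cG$ as before. Let $m(S)$ be the first stage with $\zeta_S(\hat\theta)\ge L_m$, or $\infty$ if there is none. Let $\cI$ be the indicator that the true top triple $S$ has $m(S)<\infty$ and $r\le\ep L_{m(S)}/2$.

Fix $S$ and $m$, and put $L=L_m/2$. Condition on $\theta_{-S}$, on the side data outside $S$, and on the averages over $S$ of the side data up to stage $m$. These determine whether $m(S)=m$; suppose that it holds. Conditionally, $\bar\theta_S\sim\cN(a,1/s)$ for some $a$ and some $s\le C\log n/L^2$. The class $\vt$ of $\theta_S$ is independent of $\bar\theta_S$ and still has density $p_S$. Let $\bar x(\vt)$ be the conditional mean of $x$ given $\vt$, and let $q$ be the conditional probability that $\zeta_S\le L$.

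Define a three-armed policy with budget $1+s$. It samples each arm for time $s/3$ and computes the average $Z$ of the empirical means. It then runs $\pi$ with $a-Z$ added to the drift of each of the three arms, and simulates the arms outside $S$. An answer outside $S$ is replaced by a uniformly random arm of $S$.

The shifted instance has class $\vt$, and its average has law $\cN(a,1/s)$. So this policy, rescaled to budget $1$, is planar. If $r_S\le L<\zeta_S$, then $S$ is the top triple. Hence the excess $x^\circ$ of the planar policy satisfies
\begin{equation}\label{eq:derived}
x^\circ(\sqrt{1+s}\,\vt)\le\bar x(\vt)+q+st\phi(t)\qquad(r\le L).
\end{equation}

Since $\nu=0$, we have $g(r)\le p_S/p_S(0)\le1$ with $g(r)=e^{-Cr^2/n}$. On $r\le L$ use the nonincreasing weight
\[
w(r)=g(\ep L)\,\omega(r)+\int_0^{\ep L}|g'(u)|\1\{r\le u\}\,du.
\]
It equals $g(r)$ for $r\le\ep L$, and it is at most $CL^{-c}g(r)$ for $\ep L<r\le L$. Apply Lemma~\ref{lem:inner} to the first summand and Lemma~\ref{lem:extend} to the second, using $|g'(u)|\le Cu/n$. This bounds $\int wx^\circ$ from below. By \eqref{eq:derived} and a change of variables,
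\[
\int_{r\le L}w\bar x\ge\gamma'+\int_{r\le\ep L}y-C\Big(\frac{\ep\log n}L+\frac{L\log n}n+qL^2\Big).
\]

Multiply by $p_S(0)$, take expectations, and sum over $S$ and $m$. We use
\begin{gather*}
\PP(m(S)=m)\le CL_m/\sqrt n,\qquad\E[q\1\{m(S)=m\}]=O(n^{-9}),\\
\PP(m(S)<\infty)=\PP(\zeta_S>0)+O(\sqrt{\log n/n}).
\end{gather*}
On $\cG$, only the true top triple can have $r_S\le L_{m(S)}/2$. Also $L^{-c}=o(1)$ uniformly in $m$. With \eqref{eq:triple} we conclude that
\begin{equation}\label{eq:innerlb}
\E[x\cI]+o(1)\E[x(1-\cI)]\ge\gamma'\rho_3/n+\E[y_3\cI]-C\ep\Lambda_n.
\end{equation}

\emph{Step 2: away from three-way ties.} On $\cG$, $\cI=1$ implies $r\le\ep D_4$. Likewise $\cI=0$ implies $D_4\le C\sqrt{\log n}$ or $r\ge\ep\bar D/16$. Thus \eqref{eq:prior} gives $\E y-\E[y_3\cI]=O(\Lambda_n)$. Our assumption on $\E x$ and \eqref{eq:innerlb} now imply $\E[x(1-\cI)]=O(\Lambda_n)$. This holds for every $\ep$, so
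\begin{equation}\label{eq:apriori}
\E[x\1\{r\ge\delta D_4\}]=O(\Lambda_n)\qquad\text{for every fixed }\delta>0.
\end{equation}

Take $\eta\le\ep/16$ and define
\[
\cO'=\{t\le1/\eta,\ \ |\theta_{(1)}|\le\sqrt n/\eta,\ \ D_4\le\sqrt n,\ \ r\ge\max(\log n,\eta D_4)\}.
\]
On $\cO'$, the maps $\theta\mapsto\theta^k$ for $k=3,4$ are piecewise linear with Jacobian $\eta$. They change the prior density by a bounded factor, and their images lie in $\{r\ge\eta^2D_4/2\}$. Lemma~\ref{lem:price} and \eqref{eq:apriori} therefore give
\[
\E[x(1-\cI)]\ge(1-6\eta)\E[(y_3+y_4)(1-\cI)\1_{\cO'}]-o(\Lambda_n).
\]

We now remove $\1_{\cO'}$. Instances with $D_4\le\log^{3/2}n$ or $r\ge\ep\sqrt n/16$ contribute $o(\Lambda_n)$ to $\E[y_3+y_4]$. On $\cG$, every other instance with $\cI=0$ has $D_4\le\sqrt n$ and $r\ge\ep D_4/16$. It lies in $\cO'$ unless $t>1/\eta$ or $|\theta_{(1)}|>\sqrt n/\eta$. The joint density of $(\theta_{(1)}/\sqrt n,D_2,D_3,D_4)$ is at most $Cn^{-3/2}$ times $f_1$ of the first coordinate. So these exceptions contribute at most $C\ep^{-1}e^{-1/(C\eta^2)}\Lambda_n$. Letting $\eta\to0$ yields
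\[
\E[x(1-\cI)]\ge\E[(y_3+y_4)(1-\cI)]-o(\Lambda_n).
\]
Add this to \eqref{eq:innerlb}. By \eqref{eq:prior}, the missing terms $\E[y_4\cI]$ and $\sum_{k\ge5}\E y_k$ total at most $C\ep\Lambda_n$. Letting $\ep\to0$ proves \eqref{eq:goal}.

\emph{Step 3: arbitrary prior means.} Return to the original units. For a prior $H$, let $V_n(H)$ be the optimal risk over fractional policies, and let $U_n(H)$ be the risk of \FS$(\ep)$. The latter is linear in $H$ because the policy ignores the prior. Put
\[
H=\cN(\nu,\s_0^2I),\qquad H_a=\cN(a,\tfrac12\s_0^2I),\qquad H^0=\cN(0,\tfrac32\s_0^2I).
\]
Then $H$ is the mixture of the $H_a$ under $P=\cN(\nu,\frac12\s_0^2I)$, and $H^0$ is their mixture under $P^0=\cN(0,\s_0^2I)$. The ratio $dP/dP^0$ is bounded.

Revealing $a$ can only help, so $V_n(H)\ge\int V_n(H_a)\,dP$. Under $H^0$, sampling each arm for time $u=4/(3\s_0^2)$ produces the posterior $H_a$ with $a\sim P^0$. So $V_{n+Ku}(H^0)\le\int V_n(H_a)\,dP^0$. Since $U_n\ge V_n$,
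\[
U_n(H)-V_n(H)\le C\int\big[U_n(H_a)-V_n(H_a)\big]dP^0\le C\big[U_n(H^0)-V_{n+Ku}(H^0)\big]\le C\ep\Lambda_n.
\]
The last inequality uses Theorem~\ref{thm:upper} and Steps 1--2 for $H^0$.

It remains to bound $U_n(H)$ from below. The policy \FS{} is symmetric, and we claim that Steps 1--2 apply to it under $H$ as well. Apart from symmetrizing the policy, they used $\nu=0$ in only two places.

The first is the density bound in Step 2, where $f_1$ is now replaced by $\sum_if_i$. The second is the comparison of $p_S$ with $p_S(0)$. For a symmetric policy, $\bar x$ and $y$ are permutation-invariant functions of $\vt$. So $p_S$ may be replaced by its average $\tilde p_S$ over the permutations of $S$. Jensen's inequality gives $\tilde p_S\ge p_S(0)g(r)$. The gradient of $\tilde p_S$ vanishes at $0$, so $\tilde p_S\le p_S(0)(1+Cr^2/n)$. The extra factor costs $Cn^{-1}\int_{r\le L}r^2y\le CL\log n/n$, a term already allowed for in Step 1.

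Thus $U_n(H)\ge\Psi_n-o(\Lambda_n)$, and so $e_n^*\ge V_n(H)\ge\Psi_n-C\ep\Lambda_n$ for all large $n$. Since $\ep$ is arbitrary, the lower bound follows. Together with Theorem~\ref{thm:upper}, it proves \eqref{eq:main}. \qed

\end{document}
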